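\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{The Sharp Asymptotic Cost of Structure-Preserving $\boldsymbol{RH_\infty}$-Approximation of Unstable Descriptor Systems}
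\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The entries of a transfer function often satisfy linear relations with constant coefficients, e.g.\ some of them vanish. For a descriptor system without imaginary eigenvalues, the optimal stable $RH_2$-approximation keeps all such relations, but an optimal $RH_\infty$-approximation need not. We determine how much $L_\infty$-accuracy is lost when the relations are imposed and the order of the approximation is free. Let $d$ be the least of the numbers of unstable eigenvalues, inputs and outputs. For arbitrary relations, the error grows by a factor of at most $\frac1\pi\ln d+O(\ln\ln d)$ as $d\to\infty$. Triangular systems attain this bound up to the remainder term. For $d\times d$ zero patterns with at most $k$ free entries per row and column, the worst factor is of order $\min\{\sqrt k,\ln d\}$. We also find the zero patterns that cost nothing, and a system of order six that has no optimal structured approximation.
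\end{abstract}

\section{Introduction}

Consider a real continuous-time descriptor system $S$,
\begin{equation}\label{eq:sys}
E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\end{equation}
with $m$ inputs, $p$ outputs and no eigenvalue on the imaginary axis. Model reduction and identification may return an unstable $S$ although the underlying process is stable. K\"ohler \cite{Koehler} proposed to replace $S$ by a nearest stable system and gave explicit solutions for two norms. In $RH_2$ one discards the antistable part. In $RH_\infty$ one replaces it by a Nehari approximation \cite{Glover}, and the error is its largest Hankel singular value $\sigma_1$.

A model usually has further properties that one wants to keep. Some inputs do not act on some outputs, or the channels are tied together by a balance law. In these cases the transfer function takes its values in a fixed linear space $\cL$ of matrices. The $RH_2$-solution stays in $\cL$ automatically. We ask how far the $RH_\infty$-solution can be improved in this respect. Let $\delta_\cL$ be the infimum of the $L_\infty$-errors of the stable systems, of any order, whose transfer functions stay in $\cL$. Let $d$ be the least of $p$, $m$ and the number of unstable eigenvalues. Our main result, Theorem~\ref{thm:main}, gives the supremum over all systems and structures with a given $d$:
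\begin{equation}\label{eq:main}
\sup\frac{\delta_\cL}{\sigma_1}=\frac1\pi\ln d+O(\ln\ln d)\qquad(d\to\infty).
\end{equation}
Hence no structure-preserving method is within a constant factor of the error in \cite{Koehler}. On the other hand, to leading order no structure is more expensive than the triangular one.

Subspace constraints on stable transfer functions are familiar from decentralized control, where they lead to convex programs \cite{RL}. For nested structures there are state-space solutions \cite{Scherer}. The order of magnitude $\ln d$ is within reach of known tools. A factorization argument of Haagerup and Pisier \cite[Theorem 2.7]{HP} (see also \cite[Section 3]{Pisier}) moves lifting problems for analytic functions from $L_\infty$ to $L_q$, where one can apply the Riesz projection with values in a Schatten class. This loses a factor $d^{1/q}$ in the change of matrix norm, and the projection has norm at least $1/\sin(\pi/q)$, see \cite{HV}. That route therefore cannot give less than $\frac e\pi\ln d$. We know of no earlier upper bound with the correct constant.

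Our lower bound adapts the averaging idea behind the failure of Nehari's theorem for big Hankel operators on the bidisc \cite{BT,FS}. It leads to triangular truncation, whose norm is known to be asymptotic to $\frac1\pi\ln d$ \cite{ACN}. We realize it with only $d\lceil\ln^2d\rceil$ states, so that the constant is sharp in terms of the order as well.

The upper bound has two ingredients. The first is a matrix form of Zygmund's exponential estimate for conjugate functions \cite[Chapter VII]{Zygmund}. We obtain it, without loss in the exponent, from Stahl's solution of the BMV conjecture \cite{Stahl}. The second is a stopping time decomposition of the dual problem. That exponential integrability controls the distance to bounded functions goes back to Garnett and Jones \cite{GJ}, and Varopoulos \cite{Varopoulos} proved this with Brownian motion. Those arguments work up to constant factors. We avoid such a factor by a logarithmic truncation, after which only two increments of each path contribute to the main term.

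Section~\ref{sec:pre} collects notation and the results we quote. Section~\ref{sec:main} formulates the problem and proves \eqref{eq:main}. Section~\ref{sec:app} treats zero patterns and shows by an example that the infimum need not be attained.

\section{Preliminaries}\label{sec:pre}

We write $\CC_{>0}$ and $\CC_{<0}$ for the open right and left half-plane, $\D$ for the open unit disc and $\T$ for its boundary. Integrals over $\T$ refer to normalized arc length. For a matrix $R$, the spectral norm is $\|R\|$ and the singular values are $s_1(R)\geq s_2(R)\geq\cdots$. The symbol $\|\cdot\|_\infty$ denotes the supremum of the spectral norm over $\ii\R$ or $\T$, according to the variable.

\begin{defn}
A \emph{system} of order $n$ is a tuple $S=(E,A,B,C,D)$ of real matrices as in \eqref{eq:sys}, with $E,A\in\R^{n\times n}$ and $\det(sE-A)\not\equiv0$. Its \emph{eigenvalues} are the zeros of this determinant, counted with multiplicity. Its \emph{transfer function} is $\cG(S)(s)=C(sE-A)^{-1}B+D$. The set of systems without eigenvalues on $\ii\R$ is $\mathbb S^0_{n,p,m}$. A system is \emph{stable} if all eigenvalues lie in $\CC_{<0}$. It is \emph{antistable} if $E$ is invertible and all eigenvalues lie in $\CC_{>0}$. The parallel connection $S_1\oplus S_2$ adds both the orders and the transfer functions.
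\end{defn}

As usual, $RH_\infty$ consists of the proper real rational matrix functions with all poles in $\CC_{<0}$. Each of them is the transfer function of a stable system.

\begin{thm}[{\cite[Theorems 3.1, 3.2 and 3.16]{Koehler}}]\label{thm:koehler}
Let $S\in\mathbb S^0_{n,p,m}$ have $n_-$ eigenvalues in $\CC_{>0}$. Then $\cG(S)=\cG(S_+)+\cG(S_-)$, where $S_+$ is stable and $S_-=(E_-,A_-,B_-,C_-,0)$ is antistable of order $n_-$. Among all stable systems $\widehat S$, the $L_2$-norm of $\cG(S)-\cG(\widehat S)$ is minimized by $S_+$. The minimum of $\|\cG(S)-\cG(\widehat S)\|_\infty$ exists and equals the largest Hankel singular value $\sigma_1(S)$ of $S_-$.
\end{thm}

\begin{rem}\label{rem:disc}
The proofs use the variable $z=(s-1)/(s+1)$, which maps $\CC_{>0}$ onto $\D$. In this variable the elements of $RH_\infty$ are the real rational functions without poles in $\overline\D$. The transfer functions of antistable systems are the real rational functions $g(z)=\sum_{k\geq0}g_kz^{-k}$ with all poles in $\D$. We call such functions \emph{stable} and \emph{antistable}, respectively. By Nehari's theorem \cite[Chapter 2]{Peller},
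\begin{equation}\label{eq:nehari}
\sigma_1(g):=\min_{h\text{ stable}}\|g-h\|_\infty=\bigl\|(g_{k+l+1})_{k,l\geq0}\bigr\|.
\end{equation}
\end{rem}

\begin{thm}[Stahl \cite{Stahl}]\label{thm:stahl}
Let $X,Y$ be Hermitian matrices of the same size. There is a finite positive measure $\mu$ on $[\lambda_{\min}(X),\lambda_{\max}(X)]$ such that $\tr e^{Y-tX}=\int e^{-tx}\,d\mu(x)$ for all $t\in\CC$.
\end{thm}

In \cite{Stahl} this is stated for positive semidefinite $X$ and $t\geq0$. The form above follows by adding a multiple of $I$ to $X$ and by analytic continuation. Comparing $t=-\ii$ with $t=0$ gives the estimate we need.

\begin{cor}\label{cor:stahl}
If $X,Y$ are Hermitian and $\|X\|\leq\theta<\pi/2$, then
\[
\cos\theta\,\tr e^{Y}\leq\Re\tr e^{Y+\ii X}\leq\tr e^{Y}.
\]
\end{cor}

Let $(Z_t)$ be a planar Brownian motion with filtration $(\cF_t)$. It starts at $0$ and is stopped at the time $T$ at which it reaches $\T$.

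\begin{thm}[see \cite{Durrett}]\label{thm:bm}
The point $Z_T$ is uniformly distributed on $\T$. Let $v$ be continuous on $\overline\D$ and subharmonic in $\D$, and let $\tau\leq\tau'\leq T$ be stopping times. Then
\begin{equation}\label{eq:stop}
v(Z_\tau)\leq\Ex\bigl[v(Z_{\tau'})\mid\cF_\tau\bigr],
\end{equation}
with equality if $v$ is harmonic. If $v\geq0$, then Doob's inequality $\Ex\sup_tv(Z_t)^2\leq4\,\Ex\, v(Z_T)^2$ holds.
\end{thm}

Suppose that $v=v_R(z)$ is jointly continuous in $z$ and a matrix parameter $R$. Then \eqref{eq:stop} remains true for bounded $\cF_\tau$-measurable $R$, as one sees by approximating $R$ by random matrices with finitely many values.

The last result is used only in Section~\ref{sec:app}. The Laplacian of a graph with edge weights $w_{ij}>0$ is the matrix of the quadratic form $\sum_{\text{edges}}w_{ij}(x_i-x_j)^2$.

\begin{thm}[{\cite[Theorem 1.1]{BSS}}]\label{thm:bss}
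Let $L$ be the Laplacian of a weighted graph on $v$ vertices, and let $t>1$. There is a reweighted subgraph with at most $\lceil t(v-1)\rceil$ edges whose Laplacian $L'$ satisfies $L\preceq L'\preceq\bigl(\frac{\sqrt t+1}{\sqrt t-1}\bigr)^2L$.
\end{thm}

\section{Structured stable approximations}\label{sec:main}

\subsection{Problem statement}

Let $\cL\neq\{0\}$ be a linear subspace of $\R^{p\times m}$, and put $\cL_\CC:=\cL+\ii\cL$. A matrix function \emph{has structure} $\cL$ if its values lie in $\cL_\CC$. A system has structure $\cL$ if its transfer function does. For example, a \emph{zero pattern} is a nonempty set $\Omega\subseteq\{1,\dots,p\}\times\{1,\dots,m\}$ of free positions. It defines the space $\cL_\Omega$ of matrices that vanish outside $\Omega$.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Approximation Problem (AP$_\cL$).} For $S\in\mathbb S^0_{n,p,m}$ with structure $\cL$, determine
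\[
\delta_\cL(S):=\inf\bigl\{\|\cG(S)-\cG(\widehat S)\|_\infty;\ \widehat S\text{ stable, of any order, with structure }\cL\bigr\}.
\]
\end{minipage}}
\medskip

Clearly $\delta_\cL(S)\geq\sigma_1(S)$. We first pass to the antistable part. For an antistable function $g$ with structure $\cL$ we write
\[
\delta_\cL(g):=\inf\{\|g-f\|_\infty;\ f\text{ stable with structure }\cL\}.
\]

\begin{lem}\label{lem:red}
Let $S\in\mathbb S^0_{n,p,m}$ have structure $\cL$. Then $S_+$ and $S_-$ have structure $\cL$. If $g$ denotes $\cG(S_-)$ in the variable $z$, then $\delta_\cL(S)=\delta_\cL(g)$ and $\sigma_1(S)=\sigma_1(g)$.
\end{lem}
\begin{proof}
Let $\varphi$ be a linear functional that vanishes on $\cL_\CC$. The rational function $\varphi(\cG(S_-))=-\varphi(\cG(S_+))$ has no pole in $\CC$ and tends to zero at infinity, so it is zero. This proves the first claim. If $\widehat S$ is stable with structure $\cL$ and has finite error, then $F:=\cG(\widehat S)-\cG(S_+)$ lies in $RH_\infty$ and has structure $\cL$. Every such $F$ arises in this way, and the error is $\cG(S_-)-F$. This gives $\delta_\cL(S)=\delta_\cL(g)$. The case $\cL=\R^{p\times m}$ gives the last claim.
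\end{proof}

Adding a constant from $\cL$ to $g$ changes neither $\delta_\cL(g)$ nor $\sigma_1(g)$. For antistable $S$ we may therefore take $g$ to be $\cG(S)$ itself.

We equip $\cL_\CC$ with the spectral norm. Its dual space is $\cL_\CC^*$, with norm $\|\cdot\|_*$ and bilinear pairing $\langle\cdot,\cdot\rangle$. The next lemma is the standard duality for such problems, cf.\ \cite[Chapter IV]{Garnett}.

\begin{lem}\label{lem:dual}
Let $g$ be antistable with structure $\cL$ and $\delta_\cL(g)>0$. There is an $\cL_\CC^*$-valued function $\xi$ in the Hardy space $H_1(\D)$ with $\xi(0)=0$ and $\int_\T\|\xi\|_*=1$ such that
\[
\int_\T\langle g-f,\xi\rangle=\delta_\cL(g)\qquad\text{for every stable $f$ with structure }\cL.
\]
\end{lem}
\begin{proof}
A stable $f$ is the uniform limit on $\T$ of its Taylor polynomials. Replacing a complex polynomial $f(z)$ by $\frac12(f(z)+\overline{f(\bar z)})$ makes it real and does not increase $\|g-f\|_\infty$. Thus $\delta_\cL(g)$ is the distance in $C(\T,\cL_\CC)$ from $g$ to the polynomials with coefficients in $\cL_\CC$. By the Hahn--Banach theorem there is an $\cL_\CC^*$-valued measure of total variation one that annihilates these polynomials and has the value $\delta_\cL(g)$ at $g$. The F.~and M.~Riesz theorem, applied to its coordinates, provides the density $\xi$.
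\end{proof}

\subsection{The lower bound}

Fix $a\in\mathbb Z^p$ and $b\in\mathbb Z^m$. For $W\in\R^{p\times m}$ we put
\begin{equation}\label{eq:gW}
g_W(z):=\diag(z^{a_i})\,W\diag(z^{-b_j}).
\end{equation}
On $\T$ we have $\|g_W(z)\|=\|W\|$.

\begin{lem}\label{lem:avg}
Let $\Omega\subseteq\{(i,j);\ a_i<b_j\}$ and $W\in\cL_\Omega$. Then $g_W$ is antistable and $\delta_{\cL_\Omega}(g_W)=\|W\|$.
\end{lem}
\begin{proof}
Only negative powers of $z$ occur in $g_W$, and $f=0$ has the error $\|W\|$. Let $f$ be stable with structure $\cL_\Omega$. For $(i,j)\in\Omega$ the function $z^{b_j-a_i}f_{ij}(z)$ has mean zero on $\T$, and the other entries of $f$ vanish. Hence
\[
W=\int_\T\diag(z^{-a_i})\,(g_W-f)\diag(z^{b_j}),
\]
which gives $\|W\|\leq\|g_W-f\|_\infty$.
\end{proof}

\begin{thm}\label{thm:low}
Let $d\geq2$, and let $\cL$ be the space of upper triangular $d\times d$ matrices. There is an antistable system $S$ of order $d\lceil\ln^2d\rceil$ with structure $\cL$ such that
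\[
0<\sigma_1(S)\leq\pi\qquad\text{and}\qquad\delta_\cL(S)\geq\ln d-\tfrac32 .
\]
\end{thm}
\begin{proof}
Let $N\in\R^{d\times d}$ have ones on the first superdiagonal and zeros elsewhere. Put $J:=\lceil\ln^2d\rceil$ and $r_j:=1-d^{-j/J}$ for $0\leq j\leq J$. For $j<J$ define
\[
w_j:=r_{j+1}-r_j,\quad E_j:=I-r_jN,\quad A_j:=I+r_jN,\quad S_j:=(E_j,A_j,I,2w_jE_j^{-1},w_jE_j^{-1}).
\]
The system $S:=S_0\oplus\dots\oplus S_{J-1}$ is antistable of order $dJ$, and its only eigenvalue is $1$. From $2I-A_j=E_j$ we get
\[
\cG(S_j)=w_j(s+1)(sE_j-A_j)^{-1}=w_j(zI-r_jN)^{-1}.
\]
So the transfer function of $S$ is
\[
g(z)=\sum_{k\geq0}\mu_kN^kz^{-k-1},\qquad\mu_k:=\sum_{j<J}w_jr_j^k\quad(0^0:=1).
\]

The number $\mu_k$ is a lower Riemann sum of $\int_0^{r_J}r^k\,dr$, whence $0\leq\mu_k\leq1/(k+1)$. By Hilbert's inequality the matrix $H:=(\mu_{k+l})_{k,l\geq0}$ has norm at most $\pi$. The Hankel matrix of $g$ equals $\diag(N^k)\,(H\otimes I)\diag(N^l)$, and it is not zero. Thus $0<\sigma_1(S)\leq\pi$ by \eqref{eq:nehari}.

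We have $g=g_W$ with $a_i=i$, $b_j=j+1$ and $W:=\sum_k\mu_kN^k$. Moreover,
\[
\sum_{k\geq0}\mu_k=\sum_{j<J}\frac{w_j}{1-r_j}=J\bigl(1-d^{-1/J}\bigr),\qquad
\sum_{k\geq0}k\mu_k\leq\sum_{j<J}\frac{w_j}{(1-r_j)^2}\leq\int_0^{r_J}\frac{dr}{(1-r)^2}\leq d.
\]
Since $x-x^2/2\leq1-e^{-x}\leq x$ for $x\geq0$, the first sum lies between $\ln d-\frac12$ and $\ln d$. Consequently the row and column sums of $W$ are at most $\ln d$, and
\begin{equation}\label{eq:sum}
\|W\|\geq\frac1d\sum_{i,j}W_{ij}=\sum_{k<d}\Bigl(1-\frac kd\Bigr)\mu_k\geq\sum_{k\geq0}\Bigl(1-\frac kd\Bigr)\mu_k\geq\ln d-\frac32 .
\end{equation}
Lemma~\ref{lem:avg} completes the proof.
\end{proof}

\subsection{An exponential estimate}

The structure plays no role in this subsection. Let $g$ be an antistable $p\times d$ function with $p\geq2d$ and $\sigma_1(g)\leq1$. Its harmonic extension from $\T$ to $\overline\D$ is
\[
\check g(z):=g(1/\bar z)=\sum_{k\geq0}g_k\bar z^k .
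\]
Fix $0<\alpha<\pi$, and define
\[
K:=\frac{e^\alpha}{\cos(\alpha/2)},\qquad\Phi(R):=d+2\sum_{i=1}^d\cosh(\alpha s_i(R))\quad\text{for }R\in\CC^{p\times d}.
\]
Singular values are $1$-Lipschitz in the spectral norm. For $|\zeta|=1$ we therefore have
\begin{equation}\label{eq:Phi}
\Phi(0)=3d,\qquad\Phi(\zeta R)=\Phi(R)\geq e^{\alpha\|R\|},\qquad\Phi(R+R')\leq e^{\alpha\|R'\|}\Phi(R).
\end{equation}

\begin{lem}\label{lem:exp}
Let $\tau\leq\tau'\leq T$ be stopping times, and let $R$ be a bounded $\cF_\tau$-measurable $p\times d$ matrix. Then
\[
\Ex\bigl[\Phi\bigl(R+\check g(Z_{\tau'})-\check g(Z_\tau)\bigr)\mid\cF_\tau\bigr]\leq K\,\Phi(R).
\]
\end{lem}
\begin{proof}
Choose a stable $h$ with $\|g-h\|_\infty\leq1$. By the maximum principle, $\|\check g-h\|\leq1$ on $\overline\D$. For a constant $Q\in\CC^{p\times d}$ put
\[
M(z):=\begin{pmatrix}0&Q+h(z)\\(Q+\check g(z))^*&0\end{pmatrix},\qquad v_Q(z):=\Re\tr e^{\alpha M(z)}-(p-2d).
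\]
The function $M$ is holomorphic, so $v_Q$ is harmonic.

Fix $z$. The ranges of $Q+h(z)$ and $Q+\check g(z)$ lie in a common subspace of $\CC^p$ of dimension $2d$. In an orthonormal basis adapted to it, $M(z)$ is the direct sum of a zero matrix of size $p-2d$ and a matrix $M_0$ of size $3d$. Thus $v_Q(z)=\Re\tr e^{\alpha M_0}$. Put $Q':=Q+\frac12(\check g(z)+h(z))$. The eigenvalues of the Hermitian part of $M_0$ are the numbers $\pm s_i(Q')$ and $d$ zeros. The skew-Hermitian part has the norm $\frac12\|\check g(z)-h(z)\|\leq\frac12$. Corollary~\ref{cor:stahl} with $\theta=\alpha/2$ yields
\[
\cos(\alpha/2)\,\Phi(Q')\leq v_Q(z)\leq\Phi(Q').
\]
Since $\|Q'-(Q+\check g(z))\|\leq\frac12$, we conclude from \eqref{eq:Phi} that
\[
e^{-\alpha/2}\cos(\alpha/2)\,\Phi(Q+\check g(z))\leq v_Q(z)\leq e^{\alpha/2}\,\Phi(Q+\check g(z)).
\]
Now take $Q:=R-\check g(Z_\tau)$. By Theorem~\ref{thm:bm}, $\Ex[v_Q(Z_{\tau'})\mid\cF_\tau]=v_Q(Z_\tau)$. The claim follows from the left inequality at $Z_{\tau'}$ and the right one at $Z_\tau$.
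\end{proof}

\subsection{The upper bound}

\begin{thm}\label{thm:up}
Let $S\in\mathbb S^0_{n,p,m}$ have structure $\cL$, and let $d:=\min\{n_-,p,m\}\geq1$. Let $0<\alpha<\pi$, let $\beta\geq2$, and let $\nu\geq2$ be an integer. With $K=e^\alpha/\cos(\alpha/2)$ and $\eta:=(1+\ln\beta)/\beta$ we have
\begin{equation}\label{eq:up}
\delta_\cL(S)\leq\frac{(1+9\eta)\ln(3d\nu K^2\beta^2)+9}{\alpha\cos\frac{\pi}{2\nu}}\;\sigma_1(S).
\end{equation}
\end{thm}
\begin{proof}
\emph{Step 1: reductions.} Let $g$ be as in Lemma~\ref{lem:red}. We may assume $m=d$. Indeed, if $d=p$, we transpose. If $d=n_-$, we choose $Q\in\R^{m\times d}$ with orthonormal columns and $B_-=B_-QQ^\top$. Then $g=gQQ^\top$, and we replace $g$ by $gQ$ and $\cL$ by $\{R;\ RQ^\top\in\cL\}$. This leaves $\sigma_1$ unchanged and does not decrease $\delta_\cL$. By appending zero rows we may also assume $p\geq2d$. If $\sigma_1(g)=0$, then $g=0$ and there is nothing to prove. So we normalize $\sigma_1(g)=1$.

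The dilations $\xi(rz)$, $r<1$, of the function in Lemma~\ref{lem:dual} have $L_1$-norm at most one and converge to it in $L_1$. It therefore suffices to bound the modulus of
\[
\mathcal I:=\int_\T\langle g,\xi\rangle
\]
when $\xi$ is $\cL_\CC^*$-valued and holomorphic near $\overline\D$, with $\xi(0)=0$ and $\int_\T\|\xi\|_*\leq1$.

\emph{Step 2: stopping times.} Let $0<\varepsilon\leq1$ and $\ell_k:=\varepsilon\beta^k$ for $k\geq0$. Put $\tau_0:=0$ and
\[
\tau_k:=\min\bigl\{T,\ \inf\{t;\ \|\xi(Z_t)\|_*\geq\ell_k\}\bigr\}\qquad(k\geq1).
\]
We write
\[
\cA_k:=\{\tau_k<T\},\qquad\xi_k:=\xi(Z_{\tau_k}),\qquad\xi_\infty:=\xi(Z_T),\qquad\Delta_k:=\check g(Z_{\tau_k})-\check g(Z_{\tau_{k-1}}).
\]
The events $\cA_k$ decrease. Only finitely many are nonempty, because $\xi$ is bounded. By continuity of the paths, $\|\xi_k\|_*\leq\ell_k$. The increment $\Delta_k$ lies in $\cL_\CC$ and vanishes outside $\cA_{k-1}$.

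The continuous function $\|\xi\|_*^{1/2}=\sup_{\|R\|\leq1}|\langle R,\xi\rangle|^{1/2}$ is subharmonic. Doob's inequality gives $\Ex\sup_t\|\xi(Z_t)\|_*\leq4$. Since $\beta\geq2$, we have $\sum_{k\geq1}\ell_k1_{\cA_k}\leq2\sup_t\|\xi(Z_t)\|_*$. Hence
\begin{equation}\label{eq:levels}
\sum_{k\geq0}\ell_k\,\Prob(\cA_k)\leq\varepsilon+8\leq9 .
\end{equation}
Finally, $g(Z_T)=\check g(0)+\sum_{k\geq1}\Delta_k$, and $\Delta_k$ is $\cF_{\tau_k}$-measurable. Also $\Ex\,\xi_\infty=0$ and $\Ex[\xi_\infty\mid\cF_{\tau_k}]=\xi_k$. Therefore
\begin{equation}\label{eq:I}
\mathcal I=\Ex\langle g(Z_T),\xi_\infty\rangle=\sum_{k\geq1}\Ex\langle\Delta_k,\xi_k\rangle .
\end{equation}

\emph{Step 3: logarithmic truncation.} For $c>0$ let $\psi_c(x):=x$ if $0\leq x\leq c$, and $\psi_c(x):=c\,(1+\ln(x/c))$ if $x>c$. Let $\psi_0:=0$. Then $\psi_c(x)\leq x$, and $y\mapsto\psi_c(e^y)$ is nondecreasing and convex. So $\psi_c(|\langle R,\xi\rangle|)$ is subharmonic for every $R\in\cL_\CC$.

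We apply \eqref{eq:stop} between $\tau_k$ and $\tau_{k+1}$, with $R=\Delta_k$ and $c=\ell_k\|\Delta_k\|$. Since $|\langle\Delta_k,\xi_k\rangle|\leq c$, this gives
\[
\Ex|\langle\Delta_k,\xi_k\rangle|\leq\Ex\,\psi_c\bigl(|\langle\Delta_k,\xi_{k+1}\rangle|\bigr).
\]
Outside $\cA_{k+1}$ we have $\xi_{k+1}=\xi_\infty$. On $\cA_{k+1}$ we use $|\langle\Delta_k,\xi_{k+1}\rangle|\leq\beta c$ and $\psi_c(\beta c)=\eta\,\ell_{k+1}\|\Delta_k\|$. With \eqref{eq:I} we obtain
\begin{equation}\label{eq:split}
|\mathcal I|\leq\Ex\sum_{k\geq1}|\langle\Delta_k,\xi_\infty\rangle|\,(1-1_{\cA_{k+1}})+\eta\,\Ex\sum_{k\geq1}\ell_{k+1}\|\Delta_k\|\,1_{\cA_{k+1}}.
\end{equation}
On $\cA_j\setminus\cA_{j+1}$, only the terms $k=j$ and $k=j+1$ of the first sum can be nonzero. For $j=0$ only $k=1$ occurs, and this term is at most $2\|g\|_\infty\ell_1$. For $j\geq1$ define
\[
U_j:=\max_{\zeta^\nu=1}\|\zeta\Delta_j+\Delta_{j+1}\|,\qquad V_j:=\|\xi_\infty\|_*\,1_{\cA_j\setminus\cA_{j+1}}+\eta\,\ell_{j+1}1_{\cA_{j+1}}.
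\]
Given $x,y\in\CC$, there is a $\nu$th root of unity $\zeta$ for which $\zeta x$ and $y$ enclose an angle of at most $\pi/\nu$. Projection onto the bisector gives $|\zeta x+y|\geq(|x|+|y|)\cos\frac\pi{2\nu}$. Thus
\[
\cos\tfrac\pi{2\nu}\,\bigl(|\langle\Delta_j,\xi_\infty\rangle|+|\langle\Delta_{j+1},\xi_\infty\rangle|\bigr)\leq U_j\|\xi_\infty\|_* .
\]
Furthermore $\|\Delta_j\|\leq U_j$, because $\Delta_j$ is the average of $\bar\zeta(\zeta\Delta_j+\Delta_{j+1})$ over the roots of unity. So \eqref{eq:split} implies
\begin{equation}\label{eq:UV}
\cos\tfrac\pi{2\nu}\,|\mathcal I|\leq2\|g\|_\infty\ell_1+\sum_{j\geq1}\Ex[U_jV_j].
\end{equation}

\emph{Step 4: summation.} From $\eta\leq1$ and \eqref{eq:levels} we get
\begin{equation}\label{eq:V}
0\leq V_j\leq\ell_{j+1},\qquad\sum_{j\geq1}\Ex\,V_j\leq1+9\eta .
\end{equation}
For a fixed $\zeta$ we apply Lemma~\ref{lem:exp} twice and use \eqref{eq:Phi}:
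\[
\Ex\bigl[\Phi(\zeta\Delta_j+\Delta_{j+1})\mid\cF_{\tau_{j-1}}\bigr]\leq K\,\Ex\bigl[\Phi(\Delta_j)\mid\cF_{\tau_{j-1}}\bigr]\leq3dK^2 .
\]
Summation over $\zeta$ gives $\Ex[e^{\alpha U_j}1_{\cA_{j-1}}]\leq3d\nu K^2\,\Prob(\cA_{j-1})$. Put $\Lambda:=\alpha^{-1}\ln(3d\nu K^2\beta^2)$. We have $U_j=0$ outside $\cA_{j-1}$, and $\max\{x,0\}\leq\alpha^{-1}e^{\alpha x}$ for real $x$. Together with \eqref{eq:V} this yields
\[
\Ex[U_jV_j]\leq\Lambda\,\Ex\,V_j+\frac{\ell_{j+1}}{\alpha}\,\Ex\bigl[e^{\alpha(U_j-\Lambda)}1_{\cA_{j-1}}\bigr]\leq\Lambda\,\Ex\,V_j+\frac{\ell_{j-1}}{\alpha}\,\Prob(\cA_{j-1}).
\]
By \eqref{eq:levels} and \eqref{eq:V}, the sum over $j\geq1$ is at most $(1+9\eta)\Lambda+9/\alpha$. We insert this into \eqref{eq:UV} and let $\varepsilon\to0$, so that $\ell_1\to0$. This proves \eqref{eq:up}.
\end{proof}

The two bounds combine to our main result.

\begin{thm}\label{thm:main}
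There is an absolute constant $c$ with the following properties.
\begin{itemize}
\item[(a)] Let $\cL$ be any structure, let $S\in\mathbb S^0_{n,p,m}$ have structure $\cL$, and let $d:=\min\{n_-,p,m\}\geq1$. Then
\[
\delta_\cL(S)\leq\Bigl(\frac1\pi\ln d+\frac5\pi\ln(2+\ln d)+c\Bigr)\,\sigma_1(S).
\]
\item[(b)] For every $n\geq1$ there is an antistable system $S$ with at most $n$ states, inputs and outputs, with upper triangular structure $\cL$ and $\sigma_1(S)>0$, such that
\[
\delta_\cL(S)\geq\Bigl(\frac1\pi\ln n-\frac2\pi\ln(2+\ln n)-c\Bigr)\,\sigma_1(S).
\]
\end{itemize}
\end{thm}
\begin{proof}
(a) Put $\lambda:=2+\ln d$. In Theorem~\ref{thm:up} choose
\[
\alpha:=\pi(1-1/\lambda),\qquad\beta:=\lambda^{5/4},\qquad\nu:=\lceil\sqrt\lambda\,\rceil .
\]
Then $\cos(\alpha/2)=\sin\frac\pi{2\lambda}\geq1/\lambda$, so $K\leq e^\pi\lambda$. Hence
\[
\ln(3d\nu K^2\beta^2)\leq\ln d+5\ln\lambda+\ln6+2\pi=O(\lambda).
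\]
Each of the factors $1+9\eta$, $\pi/\alpha$ and $1/\cos\frac\pi{2\nu}$ equals $1+O(1/\lambda)$, uniformly for $\lambda\geq2$. The claim now follows from \eqref{eq:up}.

(b) For large $n$ apply Theorem~\ref{thm:low} with $d:=\lfloor n/\lceil\ln^2n\rceil\rfloor\geq2$. The order is at most $n$, and $d\geq n/(2(2+\ln n)^2)$. For the finitely many remaining $n$ take the scalar system with transfer function $1/(s-1)$ and enlarge $c$.
\end{proof}

\begin{rem}
Part (a) and Theorem~\ref{thm:low} prove \eqref{eq:main}. We do not know whether the remainder there can be replaced by $O(1)$. The proof of (a) works by duality. Unlike the results of \cite{Koehler}, it provides no formula for the approximation and no bound on its order.
\end{rem}

\section{Application}\label{sec:app}

\subsection*{Zero patterns}

The \emph{cost} $\kappa(\Omega)$ of a zero pattern is the supremum of $\delta_{\cL_\Omega}(S)/\sigma_1(S)$. It is taken over all $n$ and all $S\in\mathbb S^0_{n,p,m}$ with structure $\cL_\Omega$ and $\sigma_1(S)>0$. Let $\Pi_\Omega$ be the map on $\CC^{p\times m}$ that sets the entries outside $\Omega$ to zero, and let $\|\Pi_\Omega\|$ be its norm with respect to the spectral norm.

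The obvious way to keep a pattern is to run the algorithm of \cite{Koehler} and apply $\Pi_\Omega$ to the result. For staircase patterns no method has a better worst case. Part (b) below is the counterpart of Livshits' gap theorem for the norms $\|\Pi_\Omega\|$ \cite{Livshits}, and it uses the same $2\times2$ obstruction.

\begin{thm}\label{thm:pattern}
Let $\Omega$ be a zero pattern.
\begin{itemize}
\item[(a)] We have $\kappa(\Omega)\leq\|\Pi_\Omega\|$. Equality holds if $\Omega=\{(i,j);\ a_i<b_j\}$ for some integers $a_i,b_j$.
\item[(b)] If any two of the sets $\{j;\ (i,j)\in\Omega\}$, $1\leq i\leq p$, are equal or disjoint, then $\kappa(\Omega)=1$. Otherwise $\kappa(\Omega)\geq2/\sqrt3$.
\end{itemize}
\end{thm}
\begin{proof}
(a) If $h$ is stable, then $\Pi_\Omega h$ is stable with structure $\cL_\Omega$, and $g-\Pi_\Omega h=\Pi_\Omega(g-h)$. This gives the inequality.

For the equality choose $R$ with $\|R\|=1$ and unit vectors $x,y$ with $x^*(\Pi_\Omega R)y=\|\Pi_\Omega\|$. After multiplying the rows and columns of $R$ by unimodular numbers, we may assume that $x$ and $y$ are real. Replacing $R$ by its entrywise real part keeps the equation and the bound $\|R\|\leq1$. Put $W:=\Pi_\Omega R$. In the notation \eqref{eq:gW}, the function $g_W-g_R$ is a real polynomial, so $0<\sigma_1(g_W)\leq\|g_R\|_\infty\leq1$. By Lemma~\ref{lem:avg}, $\delta_{\cL_\Omega}(g_W)=\|W\|=\|\Pi_\Omega\|$.

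(b) In the first case $\Pi_\Omega R$ is, up to permutations and zero rows and columns, block diagonal with submatrices of $R$ as blocks. Thus $\|\Pi_\Omega\|=1$.

In the second case some $2\times2$ submatrix has exactly three positions in $\Omega$. Extending a $2\times2$ system by zeros does not change $\sigma_1$, and restricting an approximation to the submatrix does not increase its error. So $\kappa(\Omega)$ is at least the cost of the upper triangular $2\times2$ pattern. The matrix $\frac1{\sqrt3}\bigl(\begin{smallmatrix}\sqrt2&1\\-1&\sqrt2\end{smallmatrix}\bigr)$ is orthogonal, and its upper triangular part has norm $2/\sqrt3$. Now apply (a).
\end{proof}

For general patterns the bound in (a) is far from the truth. If $\Omega$ consists of the positive entries of a $d\times d$ Hadamard matrix, then $2\Pi_\Omega-\mathrm{id}$ maps that matrix to the all-ones matrix. Hence $\|\Pi_\Omega\|\geq(\sqrt d-1)/2$, whereas $\kappa(\Omega)=O(\ln d)$ by Theorem~\ref{thm:main}. The next result shows that about $\ln^2d$ free entries per row already allow a logarithmic cost.

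\begin{thm}\label{thm:sparse}
There is an absolute constant $c\geq1$ with the following property. For $d\geq2$ and $k\geq1$, let $\kappa_{d,k}$ be the largest cost of a $d\times d$ zero pattern with at most $k$ positions in each row and each column. Then
\[
c^{-1}\min\{\sqrt k,\ln d\}\leq\kappa_{d,k}\leq c\,\min\{\sqrt k,\ln d\}.
\]
\end{thm}
\begin{proof}
For such a pattern the Cauchy--Schwarz inequality in each row gives
\[
\|(\Pi_\Omega R)x\|^2\leq\|R\|^2\sum_{(i,j)\in\Omega}|x_j|^2\leq k\,\|R\|^2\|x\|^2 .
\]
So the upper bound follows from Theorems~\ref{thm:pattern} and~\ref{thm:main}.

For the lower bound put $t:=\lfloor k/20\rfloor$. Since $\kappa_{d,k}\geq1$, we may assume $\sqrt t\geq120$ and $\ln d\geq10$. Take $W$, $a$ and $b$ from the proof of Theorem~\ref{thm:low}. The bipartite graph on $2d$ vertices with weights $W_{ij}$ has a Laplacian of norm at most $2\ln d$, with $-W$ as an off-diagonal block. Note that $\bigl(\frac{\sqrt t+1}{\sqrt t-1}\bigr)^2\leq1+9/\sqrt t$. By Theorem~\ref{thm:bss} there is an upper triangular $W'$ with at most $2dt$ nonzero entries and
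\[
\|W'-W\|\leq\gamma:=18\,t^{-1/2}\ln d .
\]
At most $d/10$ rows and at most $d/10$ columns of $W'$ have more than $k$ nonzero entries. Setting them to zero gives $W''=PW'Q$, where $P$ and $Q$ are diagonal with entries $0$ and $1$. The row and column sums of $W$ are at most $\ln d$, so \eqref{eq:sum} implies
\[
\|W''\|\geq\|PWQ\|-\gamma\geq\ln d-\tfrac32-\tfrac15\ln d-\gamma\geq\tfrac12\ln d .
\]
Let $\Omega$ be the support of $W''$. Lemma~\ref{lem:avg} gives $\delta_{\cL_\Omega}(g_{W''})\geq\frac12\ln d$. On the other hand $g_{W''}=Pg_{W'}Q$, whence
\[
0<\sigma_1(g_{W''})\leq\sigma_1(g_{W'})\leq\sigma_1(g_W)+\gamma\leq\pi+\gamma .
\]
Therefore $\kappa(\Omega)\geq\frac12\bigl(\pi/\ln d+18/\sqrt t\,\bigr)^{-1}$.
\end{proof}

\subsection*{Example}

Without structure there is always an optimal approximation of order at most $n$ \cite{Koehler}. With structure there may be none of any order. A similar effect is known in mixed $H_2/H_\infty$ control \cite{Megretski}. Let $\cL$ be the space of diagonal $3\times3$ matrices with trace zero. Let $S$ be an antistable realization of order six of
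\[
g(z)=z^{-2}\diag\bigl(\tfrac12+\tfrac34z,\ \tfrac12-\tfrac34z,\ -1\bigr),\qquad z=\frac{s-1}{s+1}.
\]

\begin{thm}
For this system the infimum in \textup{(AP$_\cL$)} is not attained. If the errors of a sequence of stable systems with structure $\cL$ tend to $\delta_\cL(S)$, then their orders tend to infinity.
\end{thm}
\begin{proof}
The errors of the stable functions with structure $\cL$ are exactly the functions $z^{-2}\diag(u_1,u_2,u_3)$, where the $u_i$ are stable, $u_1+u_2+u_3=0$, and
\begin{equation}\label{eq:jets}
(u_1,u_2,u_3)=\bigl(\tfrac12+\tfrac34z,\ \tfrac12-\tfrac34z,\ -1\bigr)+O(z^2).
\end{equation}
By the Schwarz--Pick lemma and the maximum principle, the only functions bounded by one that satisfy \eqref{eq:jets} are
\[
u_1^0=\frac{1+2z}{2+z},\qquad u_2^0=\frac{1-2z}{2-z},\qquad u_3^0=-1 .
\]
Their sum does not vanish at $z=1$.

Suppose that $g-f=z^{-2}\diag(u_1,u_2,u_3)$ attains $\delta:=\delta_\cL(g)$. By the above, $\delta>1$. If all three $|u_i|$ were equal to $\delta$ on $\T$, the real numbers $u_i(1)=\pm\delta$ could not add up to zero. As the $u_i$ are rational, there is thus an index $l$ with $|u_l|<\delta$ on $\T$ outside a finite set.

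Take $\xi$ from Lemma~\ref{lem:dual}. For almost every $z\in\T$, the functional $\Re\langle\cdot,\xi(z)\rangle$ attains its maximum $\delta\|\xi(z)\|_*$ over $\{R\in\cL_\CC;\ \|R\|\leq\delta\}$ at the point $(g-f)(z)$. The constraint on the $l$th entry is inactive there. By convexity the functional has the same maximum over
\[
\mathcal K:=\{R\in\cL_\CC;\ |R_{ii}|\leq\delta\text{ for }i\neq l\}.
\]
Put $\tilde u_i:=u_i^0$ for $i\neq l$ and $\tilde u_l:=-\sum_{i\neq l}u_i^0$. These functions satisfy \eqref{eq:jets}, so $z^{-2}\diag(\tilde u_1,\tilde u_2,\tilde u_3)=g-\tilde f$ for a stable $\tilde f$ with structure $\cL$. On $\T$ the values of $\delta\,(g-\tilde f)$ lie in $\mathcal K$. Hence
\[
\delta=\Re\int_\T\langle g-\tilde f,\xi\rangle\leq\int_\T\|\xi\|_*=1,
\]
a contradiction.

Finally, suppose that a minimizing sequence has a subsequence of bounded order. By Montel's theorem a further subsequence of the corresponding triples $(u_1,u_2,u_3)$ converges in $\D$. The limit is real rational by Kronecker's rank criterion. It is bounded by $\delta$, hence stable, and it has sum zero and satisfies \eqref{eq:jets}. So it would attain the infimum.
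\end{proof}

\end{document}
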